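# The Regret Cost of Exact Conformal Validity in Contextual Order Fulfillment

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer that routes orders with conformal predictive distributions pays for the sampling error in its calibration data. With $B$ calibration groups of $n$ orders each, the regret bound of Ye, Hijazi, and Van Hentenryck (2026) contains a term of order $e=\sqrt{\log(2B)/n}$, even when the regression model is exact. This paper determines how much of that term is forced by the validity guarantee. The forecaster is given the true law of the data. Its forecast of a continuous delivery time must still be exactly valid in each group under every iid law, and may not depend on the costs of the order. Regret is measured in expectation for one exactly optimized decision, in the worst case over laws and bounded-variation costs. When costs distinguish a fixed number $K\ge3$ of delivery days, the smallest attainable regret is of order $e^{K/(K-1)}$. Without rounding to days, it is of order $e/\log(1/e)$. The lower bounds apply to every valid predictive system, conformal or not, and two randomized constructions attain them.

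## 1. Introduction

Choosing a fulfillment location and carrier means comparing expected delivery costs, and these costs come from a forecast. Conformal predictive systems (CPS) are attractive for this purpose because they remain valid when the underlying model is wrong: the predictive cumulative distribution function (CDF), evaluated at the realized delivery time, is exactly uniform. The Mondrian CPS (MCPS) gives this guarantee within each of several calibration groups.

Ye et al. (2026) bound the regret of fulfillment decisions made with such forecasts. The forecast part of their Proposition 2 contains regression error, residual mismatch, and sampling error. A correct model removes the first two. The third remains, and it is of order $e=\sqrt{\log(2B)/n}$ for $B$ groups of size $n$. They propose calibrating forecasts for expected costs as future work, which raises the question of how far this term can be reduced while validity is kept.

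A standard minimax bound does not settle the question, because it measures the difficulty of learning an unknown law. A retailer may already have an accurate model, or may know that all groups share one residual distribution. This paper therefore gives the forecaster the true law and imposes validity as the only constraint. Any regret that remains is the price of the guarantee.

The contribution is to determine the worst-case order of this price for a single decision, with forecasts that do not depend on the order's costs. The answer depends on the conversion of a continuous delivery time to whole days. For a fixed number $K\ge3$ of days, the price is of order $(\log(2B)/n)^{K/(2K-2)}$. The exponent is $3/4$ for three outcomes and decreases to $1/2$ as $K$ grows. Without rounding, the sampling term can be improved by exactly a factor of order $\log(1/e)$.

## 2. Related Work

The analysis draws on work on decisions made from forecasts, on the efficiency of valid prediction, and on randomized constructions.

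### 2.1 Contextual Optimization

Ye et al. (2026) give the closest result, a finite-sample upper bound for the residual-based CPS. Their example shows that marginal calibration does not ensure low regret. Proposition 1 below shows that a distribution-free calibration guarantee also causes regret. Vovk and Bendtsen (2018) prove asymptotic efficiency of decisions based on universally consistent predictive systems. Kannan et al. (2022) and Hu et al. (2022) give rates for contextual optimization that reflect estimation of an unknown model.

### 2.2 Efficiency of Conformal Forecasting

Split and Mondrian predictive systems are developed by Vovk et al. (2020) and Boström et al. (2021). Burnaev and Vovk (2014) and Vovk et al. (2019) measure the cost of validity by comparing a particular conformal method with an oracle under a correct model. The present paper adopts that comparison and optimizes over all valid systems. Cotton (2026) studies an information gap in split conformal prediction.

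Nouretdinov et al. (2003) and Vovk (2025) show that general valid predictors gain little over conformal predictors in rejecting false labels. Those comparisons do not yield rates for decision regret. The impossibility result of Barber et al. (2021) concerns conditioning on covariates, whereas the lower bounds here use no covariates within a group.

### 2.3 Proof Techniques

The lower bound uses the completeness argument of Lehmann and Scheffé (1950). The whole-day construction uses the selection theorem of Artstein (1983), and its random rounding is related to that of Kakade and Foster (2008). The unrounded construction applies a correction rarely and with a compensating weight, as in unbiased simulation (Rhee and Glynn, 2015).

## 3. Problem Setting

Throughout, $e=\sqrt{\log(2B)/n}$ is assumed to be at most $1/2$, and exponentials are written with $\exp$.

### 3.1 Delivery-Time Forecasting Problem

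Each context $x$ belongs to one of $B$ fixed calibration groups. A *law* $P=(P_1,\ldots,P_B)$ specifies the distribution of the context $X$ and delivery duration $Y$ in each group. Its conditional CDF $F(y\mid x)$ is assumed continuous in $y$. The calibration data are independent, with $n$ observations from each $P_b$.

A *predictive system* maps all calibration data, an independent random seed, and a context $x$ to a distribution on $[-\infty,\infty]$ with CDF $Q(\cdot\mid x)$. It is *valid* if, for every law and every group, $Q(Y\mid X)$ is uniform on $[0,1]$ at a new observation from that group. The randomized MCPS with fixed groups, taken right-continuous, is an example. Mass at $\pm\infty$, which that system also has, is charged the limiting cost.

### 3.2 Fulfillment Problem

An *order* has finitely many fulfillment options $a$, each with a context $x_a$ and a per-unit cost function $g_a$ of total variation at most $V$. Each of finitely many decisions $z$ assigns $u_a(z)\ge0$ units to option $a$, with at most $\bar u$ units in total. Its expected cost is

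$$
J(z)=R(z)+\sum_a u_a(z)\int g_a(y)\,dF(y\mid x_a),
$$

where $R$ collects the known first-stage and recourse costs. Replacing $F$ by $Q$ gives $\widehat J$, and the retailer selects a minimizer $\widehat z$ of $\widehat J$. This is the model of Ye et al. (2026) without scenario-evaluation error or a candidate-generation gap. Their Proposition 1 and the bounded-variation inequality give

$$
J(\widehat z)-\min_zJ(z)\le 2\bar uV\max_a\sup_y|Q(y\mid x_a)-F(y\mid x_a)|. \tag{1}
$$

Fix boundaries $-\infty=t_0<t_1<\cdots<t_K=\infty$, and call $(t_{k-1},t_k]$ day $k$. In a *$K$-day order*, every $g_a$ is constant on each day, and the supremum in (1) may be restricted to $t_1,\ldots,t_{K-1}$. The notation $K=\infty$ allows all costs of bounded variation.

### 3.3 The Price of Validity

Define

$$
\operatorname{Reg}_K(Q,P)=\sup_{K\text{-day orders}}\frac{\mathbb E_P[J(\widehat z)-\min_zJ(z)]}{\bar uV},
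\qquad
\Pi_K=\sup_P\ \inf_{Q\text{ valid}}\operatorname{Reg}_K(Q,P).
$$

The expectation is over the calibration data and the seed. The infimum is inside the supremum, so the system may be designed for the true law. Without validity, $Q=F$ would give zero regret. The system does not see $g_a$ or $R$, so one duration forecast must serve every promised date and inventory state.

## 4. Valid Forecasting Methods

This section outlines the two systems that attain the lower bounds. Each uses a reference law, and each is valid whether or not that law is correct. Appendix A gives their full definitions.

### 4.1 Whole-Day Costs

A whole-day cost reads $Q$ only at the day boundaries. When $Y$ falls in day $k$, the value $Q(Y)$ can lie anywhere between $Q(t_{k-1})$ and $Q(t_k)$ without affecting a decision. Validity thus becomes a matching problem: choose a point from each such interval so that the points are uniformly distributed.

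With the true cumulative probabilities at the boundaries, this matching can be infeasible. The system restores feasibility by rounding those probabilities at a random scale. Around any probability level, the $K-1$ cumulative probabilities must leave one of $K$ distance ranges empty, and rounding into that range gives the matching room.

### 4.2 Unrounded Costs

The second system reports approximately the reference CDF plus $W$ times the usual conformal correction. The random multiplier $W$ has mean one, which preserves validity. It is usually zero and otherwise takes one of about $\log(1/e)$ magnitudes. Validity benefits from every magnitude, while the corresponding decision losses form a telescoping sum.

## 5. Theoretical Properties

Let $M_1,\ldots,M_B$ be independent $\operatorname{Bin}(n,1/2)$ variables, and put

$$
\beta=\tfrac12\,\mathbb E\bigl(\max_bM_b/n-\tfrac12\bigr)^+ .
$$

Then $\beta\ge ce$ for an absolute constant $c>0$ (Appendix A.1).

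**Proposition 1 (Regret lower bound for any valid forecast).** *For each $K\ge2$, there is a law $P$, with the same delivery-time distribution at every context, such that every valid system satisfies*

$$
\operatorname{Reg}_K(Q,P)\ge\frac{\beta}{4(K-1)\bigl(\beta^{-1/(K-1)}-1\bigr)}\ge\frac{\beta^{K/(K-1)}}{4(K-1)}.
$$

*For every law with the same continuous delivery-time distribution at every context, every valid system satisfies*

$$
\operatorname{Reg}_\infty(Q,P)\ge\frac{\beta}{4\log(1/\beta)}.
$$

The orders in the proof have one unit, one option per group with a flat late penalty, and one option of known cost. The finite-$K$ instance meets the forecasting conditions of Proposition 2 of Ye et al. (2026), with zero regression error and zero mismatch. MCPS has regret of order $e$ on it, so their sampling term is tight for MCPS itself.

Proposition 1 also shows that the trade-off between pooling and grouping cannot be designed away. On these laws, pooling all $nB$ observations gives regret $O((nB)^{-1/2})$ by (1) and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. For unrounded costs, every system that is valid in each group has regret at least a constant times $\sqrt{B\log(2B)}/\log n$ times this rate.

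**Proposition 2 (Regret bound for whole-day costs).** *For each $K\ge3$, there is a constant $C_K$ such that every law $P$ admits a valid system with $\operatorname{Reg}_K(Q,P)\le C_K\,e^{K/(K-1)}$.*

The day probabilities may vary arbitrarily with the context and may be arbitrarily small. The bound does not depend on the number of options or decisions.

**Proposition 3 (Regret bound for unrounded costs).** *There is an absolute constant $C$ such that every law $P$ admits a valid system with $\operatorname{Reg}_\infty(Q,P)\le Ce/\log(1/e)$.*

Together, the three propositions give

$$
\Pi_K\asymp_K\left(\frac{\log 2B}{n}\right)^{\frac{K}{2K-2}}\quad\text{for fixed }K\ge3,
\qquad\qquad
\Pi_\infty\asymp\frac{e}{\log(1/e)}.
$$

For the six delivery durations in the decision study of Ye et al. (2026), the exponent is $3/5$. The first inequality of Proposition 1 also shows that the unrounded rate holds, with absolute constants, whenever $K\ge1+\log(1/e)$.

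## 6. Conclusions

Exact validity causes fulfillment regret even when the delivery-time law is known. In the worst case, the sampling term of MCPS can be reduced by a factor of order $e^{-1/(K-1)}$ for a fixed number $K\ge3$ of days, and by a logarithmic factor without rounding. No valid system does better.

The results have several limits. The worst law for finite $K$ depends on $n$ and $B$ and contains rare delivery days, so a particular law may have a lower price. The upper bounds assume a correct reference law, and $C_K$ grows rapidly with $K$. The constructions serve to establish tightness, and the whole-day system is not designed to be accurate within a day. The case $K=2$, approximate validity, and forecasts that may depend on the cost function remain open.

## Appendix A. Proofs and Supporting Results

All regrets are divided by $\bar uV$, so (1) bounds them by 2. Propositions 2 and 3 therefore need proof only for sufficiently small $e$, since the randomized MCPS suffices otherwise. Constants and the meaning of "small" depend only on $K$ in Sections A.2 and A.3, and are absolute elsewhere.

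### A.1 Proof of Proposition 1

The standard binomial estimate $\mathbb P(M_b\ge n/2+t)\ge c\exp(-Ct^2/n)$ holds for $0\le t\le n/4$. Taking $t$ to be a small multiple of $\sqrt{n\log 2B}$ and using independence gives

$$
\mathbb P\bigl(\max_bM_b/n\ge\tfrac12+c'e\bigr)\ge c'. \tag{2}
$$

Thus $\beta$ is at least a constant times $e$. Also $\beta\le1/4$.

**The law.** Put $u=1/2+\beta$ and $r=(u/\beta)^{1/(K-1)}$. For $0\le k\le K-1$, let

$$
\delta_k=\beta r^{K-1-k},\qquad s_k=u-\delta_k .
$$

Then $s_0=0$ and $s_{K-1}=1/2$. Choose $F$ with a piecewise constant density and $F(t_k)=s_k$. Day $k<K$ has probability $p_k=(r-1)\delta_k$. Give each group a single context, and write $Q_b$ for its forecast. Let $M_b$ count its calibration responses that are at most $t_{K-1}$, and let $M=(M_b)_b$.

**Conditioning on counts.** Consider the laws obtained by changing $\mathbb P(Y\le t_{K-1})$ to $\pi_b\in(0,1)$ in each group, while keeping the conditional distributions on both sides of $t_{K-1}$. Add a test observation to group $b$, and let $M_b'$ be the count that includes it.

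Given $M_b'$ and the counts of the other groups, the distribution of all observations does not depend on $(\pi_b)_b$. By validity, the conditional probability of $\{Q_b(Y)\ge u\}$ has mean $1-u$ for all $(\pi_b)_b$. Products of Bernstein polynomials are linearly independent, so this conditional probability equals $1-u$ for every value of the counts.

Given $M_b'=j+1$, the test response is at most $t_{K-1}$ with probability $(j+1)/(n+1)$. In that case $M_b=j$, and the test falls in day $k$ with probability $2p_k$, independently of the calibration data. On day $k$, monotonicity gives $Q_b(Y)\le Q_b(t_k)$. Hence, for every value of $M$ with $M_b=j$,

$$
1-u\le1-\frac{j+1}{n+1}+\sum_{k<K}2p_k\,\mathbb P\bigl(Q_b(t_k)\ge u\mid M\bigr).
$$

Let $\mathcal E_k=\{\max_bQ_b(t_k)\ge u\}$. Apply the inequality to the group with the largest count, and use $(j+1)/(n+1)\ge j/n$. Taking expectations gives

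$$
2(r-1)\sum_{k<K}\delta_k\,\mathbb P(\mathcal E_k)\ge\mathbb E\bigl(\max_bM_b/n-u\bigr)^+\ge\beta. \tag{3}
$$

**The orders.** Order $k$ assigns one unit. Each group offers an option with cost $\mathbf 1\{y>t_k\}$, and one further option has the constant cost $1-s_k-\delta_k/2$. The constant option is optimal by a margin of $\delta_k/2$. On $\mathcal E_k$, another option has forecast cost at most $1-s_k-\delta_k$, so the constant option is not selected.

The expected regret is therefore at least $\delta_k\mathbb P(\mathcal E_k)/2$. By (3), this is at least $\beta/[4(K-1)(r-1)]$ for some $k$. Since $r\le\beta^{-1/(K-1)}$, the first claim follows.

For unrounded costs and any continuous $F$, choose the thresholds $t_k$ so that $F(t_k)=s_k$. The same argument applies for every $K$, and letting $K\to\infty$ gives the second claim. $\square$

For the statement about MCPS, note that its deterministic CDF at $t_{K-1}$ is $M_b/n$. Order $K-1$, with the constant cost changed to $(1-c'e)/2$, has expected regret at least $c'^2e/2$ by (2).

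### A.2 Auxiliary Rounding Lemmas

For an interval $A\subseteq[0,1]$ of length $|A|$, put $m(A)=\min\{|A|,1-|A|\}$, and call $A$ *proper* if $m(A)>0$. Given *cuts* $s_1\le\cdots\le s_{K-1}$ in $[0,1]$, with $s_0=0$ and $s_K=1$, define

$$
\operatorname{gap}(A)=|A|-\sum_{k:\,[s_{k-1},s_k]\subseteq A}(s_k-s_{k-1})\ \ge0 .
$$

If an interval $Z\subseteq[0,1]$ contains no cut and has an endpoint of $A$ in its interior, then

$$
\operatorname{gap}(A)\ge|Z\cap A|, \tag{4}
$$

because $Z$ lies in one interval $[s_{k-1},s_k]$, which is not contained in $A$.

The *rounding map* $T$ at scale $\eta\le1/16$ uses independent uniform variables $\phi,\tau\in(0,1)$. The grid points $\eta(\phi+j)$, $j\in\mathbb Z$, that lie in $[\eta,1-\eta]$ partition $[0,1]$ into cells with lengths between $\eta$ and $2\eta$. The map sends each cell to the point at relative position $\tau$ within it. Thus $T$ is nondecreasing and $|T(s)-s|\le2\eta$. Call the grid *separated* if every grid point is at distance at least $\eta/(4K)$ from every cut.

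In both lemmas, $S\subseteq[0,1]$ is any interval, $m=m(S)$, and $A=T^{-1}(S)$. The set $A$ is a union of consecutive cells, so $m(A)\ge\eta$ when it is proper.

**Lemma 1 (One scale).** *The rounding map satisfies $\mathbb E|A|=|S|$, $\mathbb E\,m(A)\le m$, and $\mathbb P(A\text{ proper})\le m/\eta$. If $A$ is proper and the grid is separated, then $\operatorname{gap}(A)\ge\eta/(4K)$. Moreover,*

$$
\frac{\eta}{4K}\,\mathbb P(A\text{ proper, grid separated})\ge\frac{\min\{m,\eta\}}{64K}.
$$

**Proof.** Given the grid, $T$ sends an independent uniform point to a uniform point, so $\mathbb E|A|=|S|$. Concavity gives $\mathbb E\,m(A)\le m$, and Markov's inequality gives the probability bound. The gap bound follows from (4).

The sets $A$ and $S$ agree outside two cells, so their lengths differ by at most $4\eta$. If $m>4\eta$, then $A$ is always proper. If $|S|=m\le4\eta$, then $|A|\le8\eta<1$, so $A$ is proper with probability at least $m/(8\eta)$ given the grid. The case $1-|S|=m\le4\eta$ follows by taking complements. Each cut violates separation with probability at most $1/(2K)$, so the grid is separated with probability at least $1/2$. Multiplying these bounds proves the last claim. $\square$

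**Lemma 2 (Mixture of scales).** *Let $K\ge3$, $0<d\le1/16$, and $\omega_d(m)=\min\{m,\,dm^{2/5}\}$. There is a random scale $\eta\in[d^{5/3},1/16]$, with $\mathbb E\eta\le Cd^{K/(K-1)}$, whose rounding map satisfies*

$$
\mathbb E\operatorname{gap}(A)\ge c_1\,\omega_d(m)
$$

*for all cuts and all $S$. The constants $C$ and $c_1\in(0,1]$ depend only on $K$.*

**Proof.** Let $\eta_0=d^{5/3}$, and let $\Lambda$ be a large constant. For each power of two $\mu\in[\Lambda\eta_0,1/2]$, put

$$
r_\mu=(\mu/\eta_0)^{3/(5(K-1))},\qquad \eta_{\mu,k}=d\mu^{2/5}r_\mu^{\,k-1}\quad(1\le k\le K).
$$

Then $\eta_{\mu,K}=\mu$ and $\eta_{\mu,1}/\eta_0=(\mu/\eta_0)^{2/5}$. The numbers $r_\mu$ form a geometric sequence. We may therefore choose $\Lambda$ so that $r_\mu\ge100$, $\eta_{\mu,1}\ge100\eta_0$, and $\sum_\mu2/r_\mu\le1/2$.

Select $\eta_{\mu,k}$ with probability $r_\mu^{-k}$ for $1\le k\le K-1$. Select $\eta_0$ with the remaining probability, which is at least $1/2$. Then

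$$
\mathbb E\eta\le d^{5/3}+(K-1)\,d^{K/(K-1)}\sum_\mu\mu^{(2K/5-1)/(K-1)}\le Cd^{K/(K-1)},
$$

because $K\ge3$ gives $2K/5>1$ and $K/(K-1)<5/3$.

If $m<2\Lambda\eta_0$, Lemma 1 at scale $\eta_0$ gives $\mathbb E\operatorname{gap}(A)\ge m/(256\Lambda K)$.

Otherwise, take the power of two $\mu\in(m/2,m]$, and write $r=r_\mu$ and $\eta_k=\eta_{\mu,k}$. Let $u<v$ be the endpoints of $S$. Then $v-u\ge\mu$, and after a reflection we may assume $u\ge\mu/2$. The $K$ intervals

$$
Z_k=[\,u+\eta_k/4,\ u+\eta_{k+1}/4\,),\qquad 0\le k\le K-1,
$$

are disjoint, so some $Z_k$ contains no cut.

Condition on selecting the scale $\eta_k$, which has probability at least $r^{-k}/2$. Since $\eta_k\le\mu/100$, the point $u$ lies in a cell of length $\eta_k$, at a uniform relative position $\rho$. The event $\{\tau<\rho<3/4\}$ has probability $9/32>1/4$. On this event, $A$ starts in $(u+\eta_k/4,\,u+\eta_k]$ and extends beyond $u+\mu/4$. By (4),

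$$
\operatorname{gap}(A)\ge\eta_{k+1}/4-\eta_k\ge\eta_{k+1}/8=d\mu^{2/5}r^k/8.
$$

Hence $\mathbb E\operatorname{gap}(A)\ge d\mu^{2/5}/64\ge dm^{2/5}/128$. $\square$

### A.3 Proof of Proposition 2

The proof uses two published results.

* **Selection** (Artstein, 1983). A random nonempty compact set $\mathcal X\subseteq[0,1]$ can be coupled with a uniform variable that lies in it if and only if $\mathbb P(\mathcal X\subseteq O)\le|O|$ for every relatively open $O$. When $\mathcal X$ is an interval, it suffices to check intervals, by summing over the components of $O$.
* **Relative deviations** (Li et al., 2001, Theorem 5, in deviation form). Consider a class of events of VC dimension at most two and $h$ iid observations. Let $\nu\in(0,1]$, $t\ge1$, and $\ell=t+\log(2/\nu)$. With probability at least $1-\exp(-t)$, every event of probability at most $\nu$ or at least $1-\nu$ has empirical frequency within $C(\sqrt{\nu\ell/h}+\ell/h)$ of its probability.

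**Step 1: Boundary values.** Fix a group. After discarding at most one calibration observation, the calibration and test observations number $N=2h$, with $h\ge n/2$ and hence $1/h\le3e^2$. Split them by index into halves $H$ and $H'$.

For an observation $i$ in day $k$, put $I_i=[F(t_{k-1}\mid x_i),F(t_k\mid x_i)]$, using the reference law $P$. Let $\gamma(A)=|A|-P_b(I\subseteq A)$. This is the mean of $\operatorname{gap}(A)$ over contexts, so Lemma 2 also bounds $\mathbb E\gamma(A)$ from below. For a set $D$ of observations, define

$$
\Delta(D)=\sup_{A:\ m(A)\ge e^{5/3}}\frac{h^{-1}\#\{i\in D:I_i\subseteq A\}-|A|+\gamma(A)/2}{m(A)^{9/20}},
\qquad d(D)=\frac{8}{c_1}\max\{e,\Delta(D)\},
$$

where the supremum is over intervals. Deleting an observation lowers $\Delta$ by an amount between $0$ and $3e^{5/4}$. It therefore multiplies $d$ by a factor in $[1-3e^{1/4},1]$.

Regard any observation $i$ as the test observation. Let $d_i$ be the larger of $d(\text{opposite half})$ and $d(\text{own half without }i)$, and put

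$$
\theta_i=\min\{1,(d_i\,e^{-11/12})^{24}\}.
$$

Choose values $s_0,\ldots,s_K$ and a map $T$ as follows.

* *Main branch*, with probability $1-\theta_i$: set $s_k=F(t_k\mid x_i)$. Draw $T$ from Lemma 2, with parameter $d(\text{opposite half})$ rounded up to a power of two.
* *Backup branch*, with probability $\theta_i$: set $s_k=\#\{j\ne i:y_j\le t_k\}/N$. Draw $T$ at scale $1/16$.

These choices do not depend on $y_i$. If $i$ falls in day $k$, its *allowed set* is $\mathcal X_i=[T(s_{k-1}),T(s_k)]$. There is one exception: if $y_i$ is the earliest of the $N$ responses in that day, then $\mathcal X_i=\{T(s_{k-1})\}$. At most $K$ observations are exceptional, and the exception will make $Q$ right-continuous.

**Step 2: The matching condition.** We show that, for every data set with distinct responses and every interval $S$,

$$
\frac1N\sum_i\mathbb P(\mathcal X_i\subseteq S)\le|S|, \tag{5}
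$$

where the probability is over the seed. Write $m=m(S)$. Let $q_i$ and $q_i'$ be the probabilities of $\{\mathcal X_i\subseteq S\}$ in the main and backup branches, with averages $\bar q$ and $\bar q'$ over $i$.

*Backup branch.* Let $\bar s_k$ be the fraction of all $N$ responses that are at most $t_k$, and apply Lemma 1 to these cuts with $\eta=1/16$. Before rounding, an observation in day $k$ has the interval $[\bar s_{k-1},\bar s_k-1/N]$.

If $A$ is not proper, the fraction of allowed sets inside $S$ is $|A|$. If $A$ is proper, this fraction is at most $|A|+(K+1)/N$, accounting for the shortened intervals and the exceptions. On a separated grid, shortening by $1/N<\eta/(4K)$ does not affect containment in $A$, and the bound improves by $\eta/(4K)$. Since $N$ is large when $e$ is small,

$$
\sigma:=|S|-\bar q'\ge\frac{\min\{m,1/16\}}{64K}-\frac{16(K+1)m}{N}\ge\frac{m}{1024K}. \tag{6}
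$$

Let $d_*=\max\{d(H),d(H')\}$. If $d_*>2e^{11/12}$, every $\theta_i$ equals one, and (6) proves (5). Assume now that $d_*\le2e^{11/12}$.

*Main branch.* All observations in $H$ use the same distribution of $T$, so we may use a common draw. A proper $A$ has $m(A)\ge e^{5/3}$, and therefore $K/h\le e\,m(A)^{9/20}$ for small $e$. By the definition of $\Delta$, the fraction of $H$ whose allowed set lies in $S$ is at most

$$
|A|-\tfrac12\gamma(A)+\tfrac{c_1}{4}\,d(H)\,m(A)^{9/20}.
$$

This also holds when $A$ is not proper. Lemma 1, concavity, and the lower bound on $m(A)$ give

$$
\mathbb E\,m(A)^{9/20}\le\min\{m^{9/20},\ m\,e^{-11/12}\}.
$$

Consequently $d(H)\,\mathbb E\,m(A)^{9/20}\le2\omega_{d(H)}(m)$. Lemma 2 now yields

$$
\frac1h\sum_{i\in H}q_i\le|S|-\frac{c_1}{2}\omega_{d(H')}(m)+\frac{c_1}{2}\omega_{d(H)}(m).
$$

The same inequality holds with the halves exchanged. The $\omega$ terms cancel when the two are added, so $\bar q\le|S|$.

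*Mixing the branches.* Put $\theta=\min\{1,(d_*e^{-11/12})^{24}\}$. The deletion bound gives $0\le\theta-\theta_i\le72e^{1/4}\theta$. Since $(q_i-q_i')^+\le\min\{q_i,1-q_i'\}$, the average of $(q_i-q_i')^+$ is at most $\min\{|S|,1-|S|+\sigma\}\le m+\sigma$. The left side of (5) equals

$$
(1-\theta)\bar q+\theta\bar q'+\frac1N\sum_i(\theta-\theta_i)(q_i-q_i')
\le|S|-\theta\sigma+72e^{1/4}\theta(m+\sigma).
$$

By (6), this is at most $|S|$ for small $e$.

**Step 3: The forecast and its validity.** Choose $i$ uniformly and let $\mathcal X=\mathcal X_i$. By (5), $\mathcal X$ can be coupled with a uniform variable that lies in it. Fix one such coupling for each distribution of $\mathcal X$ that admits one. The choice can be made measurably, since the admissible couplings form a compact set with closed graph.

For a new context, draw the values $s_k$ and the map $T$ as in Step 1. Set $Q(t_k)=T(s_k)$ for $1\le k<K$. Within day $k$, set $Q(y)=T(s_{k-1})$ before the first calibration response of that day, or throughout the interior of the day if there is none.

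For the remaining $y$ in the interior of day $k$, complete the data with the test response $y$. The distribution of $\mathcal X$ is the same for all these $y$. Set $Q$ on this range to one draw from the coupling, conditional on $\mathcal X=[T(s_{k-1}),T(s_k)]$. The resulting $Q$ is nondecreasing and right-continuous.

Under any law, the responses are almost surely distinct and avoid the day boundaries. Given the unordered pair of unordered halves, the test observation is uniform among the $N$ observations. Its allowed set then has the distribution of $\mathcal X$, and $Q(Y\mid X)$ follows the chosen coupling. This includes the exceptional case, where the value is forced. Hence $Q(Y\mid X)$ is uniform.

**Step 4: Regret.** Suppose now that the data follow $P$. The events $\{I\subseteq A\}$ are quadrants in the endpoints of $I$, so their VC dimension is at most two. Each event or its complement has probability at most $m(A)+\gamma(A)$.

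Apply the relative-deviation bound to a complete half at every dyadic $\nu$, with $t+\log(2/\nu)$ in place of $t$. Use a union bound and the arithmetic–geometric mean inequality. With probability at least $1-\exp(-t)$, the deviation at every proper $A$ is at most

$$
\tfrac12\gamma(A)+C\Bigl(\sqrt{m(A)\ell_A/h}+\ell_A/h\Bigr),\qquad \ell_A=t+2\log(2/m(A)).
$$

Dividing the second term by $m(A)^{9/20}$ and using $m(A)\ge e^{5/3}$ gives

$$
\Delta\le C\bigl(\sqrt{t/h}+t\,e^{-5/6}/h\bigr).
$$

Complete each group with an independent test observation, which can only increase $d$. Let $d_{\max}$ be the largest value of $d$ over the $2B$ halves. Taking $t=s\log(4B)$ gives $\mathbb P(d_{\max}>Cse)\le4^{1-s}$ for $s\ge1$. Thus $\mathbb E\,d_{\max}^{24}\le Ce^{24}$.

Let all groups and contexts share one rounding map for each dyadic parameter, and one uniform variable that selects the branch. Sharing does not affect validity. The main branch moves boundary values by at most $2\eta$, and the backup branch moves them by at most one. Sum the bound of Lemma 2 over the dyadic parameters up to $\min\{2d_{\max},1/16\}$. Given the data, the expected largest boundary error is then at most

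$$
Cd_{\max}^{K/(K-1)}+d_{\max}^{24}\,e^{-22}.
$$

Its expectation is at most $C(e^{K/(K-1)}+e^2)$, and (1) completes the proof. $\square$

### A.4 Proof of Proposition 3

**Construction.** Fix a group, and let $N=n+1$ and $U_i=F(Y_i\mid X_i)$. Write $U_{(1)}\le\cdots\le U_{(n)}$ for the ordered calibration scores. For a candidate $y$, let $\operatorname{rk}(y)$ be the rank of $U=F(y\mid x)$ among all $N$ scores, with ties broken by independent uniform labels. Let $p(y)=(\operatorname{rk}(y)-1+\tau)/N$, where $\tau$ is uniform.

Put $\lambda=e^{1/2}$ and $\kappa=e^{3/4}$, so that $N\lambda\ge1$ for small $e$. For $0<s\le1-\lambda$, let $D(s)$ be $U_{(\lceil Ns\rceil)}-s$ clipped to $[-\kappa,\kappa]$. Set $D(s)=0$ for $s\le0$. Define the lagged average

$$
\bar D(u)=\min\Bigl\{1,\frac{1-u}{\lambda}\Bigr\}\cdot\frac1\lambda\int_{u-3\lambda}^{u-2\lambda}D(s)\,ds,\qquad 0\le u\le1.
$$

It vanishes at $0$ and $1$, is bounded by $\kappa$, and is $3e^{1/4}$-Lipschitz.

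Let $L=\lfloor\log_2(e^{-1/4}/6)\rfloor$. Draw one multiplier $W$ for all groups. It equals $2^j$ with probability $2^{-j}/L$ for $1\le j\le L$, and zero otherwise, so $\mathbb EW=1$. The function

$$
\Psi(u)=u+(W-1)\bar D(u)
$$

is an increasing bijection of $[0,1]$ with $|\Psi(u)-u|\le\lambda/6$. Let $Q$ be the right-continuous version of $y\mapsto\Psi^{-1}(p(y))$. Taking this version changes only finitely many points, which the test response almost surely avoids.

**Validity.** Fix $u$, and define $\Psi^*(u)$ in the same way from the order statistics of all $N$ scores. If $u\le2\lambda$, then $\Psi(u)=\Psi^*(u)=u$. Otherwise, both use only order statistics of rank at most $j=\lceil N(u-2\lambda)\rceil$.

If the test rank exceeds $j$, these order statistics agree, and so do the two values. If it is at most $j$, then $p(Y)\le j/N\le u-\lambda$, which is below both values. Hence $\{p(Y)\le\Psi(u)\}=\{p(Y)\le\Psi^*(u)\}$. Under any law, $p(Y)$ is uniform given $W$ and the unordered scores. Therefore

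$$
\mathbb P\bigl(Q(Y\mid X)\le u\bigr)=\mathbb E\,\Psi^*(u)=u.
$$

**Form of the error.** Under $P$, the scores are iid uniform. Let $G(s)$ be their empirical CDF minus $s$, so $G(0)=G(1)=0$. Consider the event that, in every group,

$$
\|G\|_\infty\le\kappa/2,\qquad |G(s)-G(s')|\le e^{9/8}\quad\text{whenever }|s-s'|\le5\lambda. \tag{7}
$$

Apply the DKW inequality (Massart, 1990) to the first condition. Apply Bernstein's inequality on a grid of mesh $e^2$ to the second. The total failure probability is at most $CBe^{-4}\exp(-ce^{-1/4}\log2B)$, which is at most $e^2$ for small $e$.

On (7), the identity $U_{(j)}=j/n-G(U_{(j)})$ shows that clipping is inactive and that $\bar D(u)=-G(u)+O(e^{9/8})$. Near the endpoints, this uses $G(0)=G(1)=0$. Also $p=U+G(U)+O(1/n)$, and so $|Q-U|\le\lambda$. Substituting into $Q=p-(W-1)\bar D(Q)$ gives, uniformly in $x$ and $y$,

$$
Q=U+W\,G(U)+O\bigl((1+W)e^{9/8}\bigr).
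$$

The bounded-variation inequality then gives

$$
\widehat J(z)=J(z)+W\,\Xi(z)+O\bigl((1+W)e^{9/8}\bigr).
$$

Here $\Xi(z)$ is the change in the objective when $F$ is replaced by the CDF $F+G(F)$ of the corresponding group. It does not depend on $W$, and $\|\Xi\|_\infty\le\max_b\|G_b\|_\infty$. By DKW, the latter has expectation at most $Ce$.

**Regret.** Let $r(z)=J(z)-\min J$ and $v(w)=\min_z\{r(z)+w\,\Xi(z)\}$. Then $|v(w)|\le w\|\Xi\|_\infty$. When $W=w$, the selected decision satisfies

$$
r(\widehat z)+w\,\Xi(\widehat z)\le v(w)+C(1+w)e^{9/8},
\qquad
r(\widehat z)+2w\,\Xi(\widehat z)\ge v(2w).
$$

Subtracting the second inequality from twice the first gives

$$
r(\widehat z)\le2v(w)-v(2w)+2C(1+w)e^{9/8}.
$$

Averaging over $W$ produces a telescoping sum:

$$
\mathbb E_W\,r(\widehat z)\le\frac2L\sum_{j=1}^L\Bigl(\frac{v(2^j)}{2^j}-\frac{v(2^{j+1})}{2^{j+1}}\Bigr)+4Ce^{9/8}
\le\frac{4\|\Xi\|_\infty}{L}+4Ce^{9/8}.
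$$

The failure of (7) contributes at most $2e^2$. Since $L\asymp\log(1/e)$, the expected regret is $O(e/\log(1/e))$. $\square$
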